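# Vinogradov systems and singular learning at finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the Bayesian free energy of a width-$H$ two-layer trigonometric network learning the zero function when every stored parameter is rounded to a multiple of $1/N$. For each $H\ge2$ we find the exact leading term as $N\to\infty$, uniformly in the sample size $n$. Its slope in $\log n$ is a descending staircase. The slope starts at the real log-canonical threshold, loses exactly $1/2$ at each of $n=N^2,N^4,N^6,\dots$, and falls to zero at an explicit threshold $n=N^{\Theta(\sqrt H)}$. At each step one more moment of the network vanishes exactly, so that posterior samples solve a growing Vinogradov system with variable coefficients. The proof counts the approximate solutions of this system sharply at every tolerance. It combines a mean value theorem with a covering argument for clustered Vandermonde matrices, and is self-contained.

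## 1 Overview and results

In singular learning theory [10], the free energy of a fixed analytic model grows like $\lambda\log n$, where $\lambda$ is the real log-canonical threshold (RLCT). Vaintrob [9] showed that a cosine network learning zero reaches this regime only when $\log n$ is of order $\sqrt H\log H$. For $H=1024$ this means $n\approx10^{89}$. The resolution $n^{-1/2}$ is then much finer than the precision at which weights are stored. We ask what remains of the singular free energy once the weights are rounded.

As in [9], the input is $x\sim\mathcal N(0,1)$, the readouts $a_i$ have density $e^{-a^2}/\sqrt\pi$, and the hidden weights $w_i$ are uniform on $[-1,1]$, all independent. The network and its loss are

$$f(x)=\sum_{i=1}^H a_i\psi_{t_i}(x),\qquad K=\|f\|^2_{L^2(\mathcal N(0,1))}.$$

We treat two models.

| model | neuron $\psi_t(x)$ | stored coordinate | exponent $v$ |
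|---|---|---|---|
| shifted | $\sqrt2\cos(wx-\pi/4)$ | $t=w$ | $H-1$ |
| even | $\cos(wx)$ | $t=w^2$ | $H/2$ |

The shifted model has kernel $e^{-(w-w')^2/2}$, so its loss is that of the complex-exponential network of [9, Remark 4.2]. The even model is the main network of [9], written in its Vandermonde coordinate. In each model, all the $t_i$ lie within $\rho$ of one another with prior probability $\rho^{v+o(1)}$.

Round every $a_i$ and $t_i$ to the nearest multiple of $1/N$. Let $Z_{H,N}(n)$ be the prior expectation of $e^{-nK}$ for the rounded network, and put $F_{H,N}=-\log Z_{H,N}$. Write $T_k=k(k+1)/2$, and define an integer $k\ge1$ and numbers $\vartheta,\lambda$ by

$$v=T_{k-1}+\vartheta k,\qquad 0<\vartheta\le1,\qquad 2\lambda=k+\vartheta. \tag{1}$$

This $\lambda$ is the RLCT of the unrounded model (Remark 6.2). For $0\le\tau\le k$ set

$$\Psi(\tau)=2\lambda\tau-\sum_{j\ge1}(\tau-j)_+=(1+\vartheta)\tau+\sum_{j=1}^{k-1}\min(\tau,j). \tag{2}$$

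The function $\Psi$ is strictly increasing, and $\Psi(1)=k+\vartheta\le v+1\le v+k=\Psi(k)$. Let $\tau_c\in[1,k]$ solve $\Psi(\tau_c)=v+1$, and put $\Phi(\tau)=\Psi(\min(\tau,\tau_c))$.

**Theorem 1.1.** *Fix $H\ge2$ and either model. As $N\to\infty$, uniformly in $n\ge1$,*

$$F_{H,N}(n)=o(\log N)+\begin{cases}\displaystyle \lambda\log n-\frac12\sum_{j\ge1}\log^+\frac{n}{N^{2j}}, & n\le N^{2\tau_c},\\[2mm] (v+1)\log N, & n\ge N^{2\tau_c}.\end{cases}$$

*Equivalently, $F_{H,N}(N^{2\tau})/\log N\to\Phi(\tau)$ uniformly in $\tau\ge0$.*

For example, the shifted model of width $11$ has $\lambda=5/2$ and $\tau_c=8/3$:

| range of $n$ | $(1,N^2)$ | $(N^2,N^4)$ | $(N^4,N^{16/3})$ | $(N^{16/3},\infty)$ |
|---|---|---|---|---|
| slope of the leading term in $\log n$ | $5/2$ | $2$ | $3/2$ | $0$ |

For large $H$, (2) gives $\tau_c=k-\sqrt{2k}+O(1)$, with $k=\sqrt{2v}+O(1)$. A single rounding error is already visible at $n=N^2$, yet the free energy keeps growing until $n=N^{\Theta(\sqrt H)}$. The steps have an arithmetic meaning, in terms of the moments $\mu_j=\sum_i a_it_i^j$.

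**Corollary 1.2.** *Fix $\tau>0$ and let $n=N^{2\tau}$. With posterior probability tending to one, $\mu_j=0$ exactly for every $0\le j<\min(\tau-1,H)$. The posterior probability that $f$ vanishes identically is $N^{\Phi(\tau)-v-1+o(1)}$.*

Thus for $1<\tau<\tau_c$, a typical posterior sample is a nonzero network whose integer weights solve $\lceil\tau\rceil-1$ Diophantine equations.

In the even model one can also round $w$ instead of $w^2$. For that variant we determine only the order of magnitude, $\min(\sqrt H\log n,H\log N)$.

**Proposition 1.3.** *Let $\widetilde F$ be the free energy of $\sum_i a_i\cos(w_ix)$ with $a_i$ and $w_i$ rounded to multiples of $1/N$. For fixed $H\ge2$ and $\tau>0$,*

$$\frac16-o(1)\le\frac{\widetilde F(N^{2\tau})}{\min(\tau\sqrt H,H)\log N}\le3+o(1).$$

### 1.1 Proof outline

The loss is comparable to $\sum_{j<H}\mu_j^2$ (Section 3). With $a_i=u_i/N$ and $t_i=m_i/N$, the problem is therefore to count integer solutions of

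$$\Big|\sum_{i=1}^H u_im_i^j\Big|\le N^{j+1-\tau},\qquad 0\le j<H, \tag{3}$$

with all variables of size $O(N)$. The pigeonhole principle produces many solutions for which the $t_i$ form a cluster of diameter $N^{-\tau/k}$. This bounds the free energy from above.

For the converse, Section 4 proves a mean value theorem that controls the first $O(\sqrt H)$ inequalities in (3). Applied directly, it does not recover even the initial slope $\lambda$ in the shifted model. Section 5 brings in the remaining inequalities. We first reduce to clusters whose points are well separated relative to the diameter. For such a cluster the admissible readouts form a thin convex body. We cover that body by cubes whose side matches the cluster, and the covering saves exactly the missing factor $N^{-\tau}$.

## 2 Singular learning and Vinogradov systems

### 2.1 Learning coefficients and quantization

The $\sqrt H$ growth of the RLCT goes back to Aoyagi and Watanabe [1], for odd activations. For the even model, (1) agrees with the radial value in [9, (31)]. Both works use continuous parameters.

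Urdshals et al. [8] relate learning coefficients to quantization through experiments and an informal volume comparison, to which we return in Section 7. A discontinuous transition to exact recovery is familiar from the binary perceptron [7], where the limit is one of large dimension.

### 2.2 The exact system

Consider the equations $\sum_{i\le H}u_im_i^j=0$ for $0\le j<k$, in integers of size at most $Y$. Brandes and Wooley [4, Conjecture 2.2] conjectured, for even $H$, that the number of solutions is

$$O\big(Y^{H+\varepsilon}+Y^{2H-T_k+\varepsilon}\big). \tag{4}$$

This is an analogue of Vinogradov's mean value theorem [2, 11]. Sharp estimates for systems of this type were recently obtained by Wooley [12, 13, 14], through efficient congruencing in $\mathbb Z[t]/(t^2)$. We claim no novelty for (4). The new counting result is the sharp exponent for the inequalities (3), at every $H\ge2$ and $\tau$.

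Section 4 gives a short proof of a weighted form of (4). Its iteration is that of Guo, Li, Yung and Zorin-Kranich [5], which derives from [11]. We run it on nonnegative functions, with a thickening operation in place of orthogonality. The case $k=2$ is a $2$-adic relative of the well-spaced incidence theorem of Guth, Solomon and Wang [6]. The reduction to separated clusters uses the broad–narrow decomposition of Bourgain and Guth [3].

## 3 Reduction to moments

Constants may depend on $H$ from now on.

**Lemma 3.1.** *In either model, $K\asymp\sum_{j<H}\mu_j^2$, uniformly in $a\in\mathbb R^H$ and the hidden weights.*

*Proof.* We have $\psi_t(x)=\sum_jc_jt^jx^{dj}$ with $d\in\{1,2\}$ and every $c_j\ne0$. The map $t\mapsto\psi_t$ is entire with values in $L^2$. Newton interpolation gives

$$f=\sum_{j<H}\nu_j\,\psi[t_1,\dots,t_{j+1}],\qquad \nu_j=\sum_ia_i\prod_{l\le j}(t_i-t_l).$$

The divided differences are continuous in $t$, including at collisions. They are linearly independent, because the $j$th has lowest term $c_jx^{dj}$. By compactness, $K\asymp\sum_j\nu_j^2$. Finally, $\nu$ is the image of $\mu$ under a unitriangular matrix with bounded entries. □

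Translating all $t_i$ by a bounded amount also acts on $\mu$ by such a matrix. We may therefore take moments about any bounded center.

## 4 A positive mean value theorem

In this section $k\ge1$ is arbitrary. Let $\mathbb T=\mathbb R/\mathbb Z$ and $G_a=2^{-a}\mathbb Z/\mathbb Z$. For $\alpha\in\mathbb T^k$ put $P_\alpha(m)=\sum_{j<k}\alpha_jm^j$.

**Theorem 4.1.** *Let $\phi_m:\mathbb T\to[0,\infty)$, for $0\le m<2^B$, be measurable functions with $\sum_{z\in G_B}\phi_m(y+z)\le1$ for all $y$. For every $\varepsilon>0$,*

$$\int_{\mathbb T^k}\Big(\sum_m\phi_m(P_\alpha(m))\Big)^{T_k}d\alpha\le C_{k,\varepsilon}2^{\varepsilon B}.$$

### 4.1 Thickening and rescaling

A *family* is a sequence $(\phi_m)_{m\in\mathbb Z}$ of nonnegative measurable functions on $\mathbb T$, all but finitely many zero. A *class of level $a$* is a residue class modulo $2^a$. For such a class $I$ define

$$h_I(P)=\sum_{m\in I}\sum_{z\in G_a}\phi_m(P(m)+z).$$

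Let $\mathcal P_k(a)$ be the group of polynomials of degree less than $k$ with coefficients in $G_a$. Let $D_k(B)$ be the least constant such that every family satisfies

$$\mathbb E\,h_{\mathbb Z}(P)^{T_k}\le D_k(B)\operatorname*{avg}_{I\text{ of level }B}\mathbb E\,h_I(P)^{T_k} \tag{5}$$

for $P$ uniform on $\mathcal P_k(kB)$. It is finite, since $h_{\mathbb Z}\le\sum_Ih_I$.

A translation of $P$ can be absorbed into the family. Hence (5) holds for any random polynomial whose law is invariant under $\mathcal P_k(kB)$. In Theorem 4.1 we have $h_I\le1$ at level $B$, so it suffices to prove

$$D_k(B)\le C_{k,\varepsilon}2^{\varepsilon B}. \tag{6}$$

**Lemma 4.2 (rescaling).** *Let $I$ have level $a\le a'$, and let the law of $P$ be invariant under $\mathcal P_k(ka')$. Then*

$$\mathbb Eh_I^{T_k}\le D_k(a'-a)\operatorname*{avg}_{I'\subset I\text{ of level }a'}\mathbb Eh_{I'}^{T_k}.$$

*Proof.* Write $I=\xi+2^a\mathbb Z$ and set

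$$\widetilde P(x)=2^aP(\xi+2^ax),\qquad \widetilde\phi_x(y)=\sum_{y':\,2^ay'=y}\phi_{\xi+2^ax}(y').$$

Then $\widetilde h_J(\widetilde P)=h_{\xi+2^aJ}(P)$ for every class $J$. The image of $\mathcal P_k(ka')$ under $P\mapsto\widetilde P$ contains $\mathcal P_k(k(a'-a))$. Apply (5) to $\widetilde P$. □

### 4.2 The iteration

*Proof of (6).* For $k=1$, (5) is an identity with constant $1$. Let $k\ge2$ and assume (6) for all smaller $k$. Write $T=T_k$ and $D=D_k$. Take $P$ uniform on $\mathcal P_k(kB)$, and normalize the family so that the average on the right of (5) is $1$.

For $0\le l<k$ and $1\le a,b\le B$ define

$$\mathcal B_l(a,b)=\operatorname*{avg}_{I,J}\mathbb E\big[h_I^{T_l}h_J^{T-T_l}\big],$$

where $I$ has level $a$, $J$ has level $b$, and the two classes have opposite parity.

*Step 1: three inequalities.* Hölder's inequality and Lemma 4.2 give

$$\mathcal B_l(a,b)\le D(B-a)^{T_l/T}D(B-b)^{1-T_l/T}. \tag{7}$$

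For $l\ge1$ we have $(k-l+1)T_l=(T-T_{k-l})+(k-l)T_{l-1}$. So Hölder's inequality also gives

$$\mathcal B_l(a,b)\le\mathcal B_{k-l}(b,a)^{\frac1{k-l+1}}\,\mathcal B_{l-1}(a,b)^{\frac{k-l}{k-l+1}}. \tag{8}$$

Put $r_l=(k-l+1)/l$. If $a'=r_lb$ is an integer with $a\le a'\le B$, then

$$\mathcal B_l(a,b)\le D_l(a'-a)\,\mathcal B_l(a',b). \tag{9}$$

To prove (9), fix $I$, $J$ and $\xi\in J$. Replace $P$ by $P+(x-\xi)^{k-l}Q$, with $Q$ independent and uniform on $\mathcal P_l(la')$. This preserves the law of $P$.

On $J$ the added polynomial takes values in $G_b$, because $la'=(k-l+1)b$. Thus $h_J$ does not depend on $Q$. For $m\in I$ the integer $(m-\xi)^{k-l}$ is odd, so multiplication by it permutes every $G_c$. As functions of $Q$, the $h_{I'}$ with $I'\subset I$ are therefore those of the family

$$y\mapsto\phi_m\big(P(m)+(m-\xi)^{k-l}y\big).$$

Apply Lemma 4.2 to $Q$, with $l$ in place of $k$, and average over $P,I,J$. This proves (9).

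*Step 2: iteration.* Set $\mathcal C_l(b)=\mathcal B_l(r_lb,b)$ for $l\ge1$. Set $\mathcal C_0(b)=\mathcal B_0(a,b)$, which does not depend on $a$.

Fix $\varepsilon>0$ and an integer $q\ge k(kT+2)/\varepsilon$. Let $b$ be a large multiple of $(k!)^{q+1}$, chosen independently of $B$, and put

$$L=\max\{1,\ D_l(c): 1\le l<k,\ 0\le c\le k^{q+1}b\}.$$

By the hypothesis on smaller $k$, we have $L^q\le2^b$ when $b$ is large.

We prove $D(B)\le A2^{\varepsilon B}$ by induction on $B$, with $A$ chosen to cover $B\le k^{q+1}b$. Let $B$ be larger than this. Since $r_lr_{k-l}\ge1$ and $r_l$ decreases in $l$, (8) and (9) give

$$\mathcal C_l(b')\le L\,\mathcal C_{k-l}(r_lb')^{\frac1{k-l+1}}\,\mathcal C_{l-1}(b')^{\frac{k-l}{k-l+1}}. \tag{10}$$

We apply (10) $q$ times, starting from $b'=b$. Every level that occurs is a positive integer at most $k^{q+1}b$.

To track the exponents, consider a Markov chain $(l_i,b_i)$ with $b_0=b$ and $l_0$ uniform on $\{1,\dots,k-1\}$. From $(l,b')$ it moves to $(k-l,r_lb')$ with probability $1/(k-l+1)$, and otherwise to $(l-1,b')$. States with $l=0$ are absorbing. For $1\le l<k$, the numbers $x_i(l)=\mathbb E[b_i\mathbf 1_{l_i=l}]$ satisfy

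$$x_{i+1}(l)=\frac{x_i(k-l)+(k-l-1)\,x_i(l+1)}{k-l}.$$

Hence they all remain equal to $b/(k-1)$. Also $x_{i+1}(0)=x_i(0)+\frac{k-1}kx_i(1)$, so $x_q(0)=qb/k$.

By (7) and the induction on $B$, every terminal factor is at most $A2^{\varepsilon B}$, and $\mathcal C_0(b')\le A2^{\varepsilon(B-b')}$. Therefore

$$\prod_{l=1}^{k-1}\mathcal C_l(b)^{1/(k-1)}\le L^qA\,2^{\varepsilon B-\varepsilon qb/k}\le A\,2^{\varepsilon B-(kT+1)b}. \tag{11}$$

*Step 3: closing the induction.* Write $h_{\mathbb Z}=g_0+g_1$, splitting the sum by the parity of $m$. Then $h_{i+2\mathbb Z}(P)=g_i(P)+g_i(P+\frac12)$, so $\mathbb Eh_{i+2\mathbb Z}^T\ge2\mathbb Eg_i^T$. By Lemma 4.2,

$$\mathbb Eg_0^T+\mathbb Eg_1^T\le D(B-1).$$

At any positive level, $g_i$ is at most the sum of $h_I$ over the classes of parity $i$. Hence $\mathbb E\min(g_0,g_1)^T\le2^{kbT}\mathcal C_l(b)$ for each $1\le l<k$. By (11), this expectation is at most $A2^{\varepsilon B-b}$. Finally,

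$$(g_0+g_1)^T\le2^{\varepsilon/2}(g_0^T+g_1^T)+C\min(g_0,g_1)^T$$

with $C=C(k,\varepsilon)$. Thus $D(B)\le(2^{-\varepsilon/2}+C2^{-b})A2^{\varepsilon B}$, which closes the induction for large $b$. □

### 4.3 Systems of inequalities

**Corollary 4.3.** *Let $0\le\vartheta\le1$ and $v=T_{k-1}+\vartheta k\le H$. For $Y\ge1$, let $\mathcal R$ count the integer vectors $(u,m)\in[-Y,Y]^H\times[0,Y)^H$ with $|\sum_iu_im_i^j|\le\Delta_j$ for $0\le j<k$. Then*

$$\mathcal R\le C_\varepsilon Y^{2H-v+\varepsilon}(1+\Delta_{k-1})^\vartheta\prod_{j<k-1}(1+\Delta_j).$$

*Proof.* Let $\mathsf F_M(y)=\sum_{|u|<M}(1-|u|/M)e^{2\pi iuy}$ be the Fejér kernel. It has integral $1$ and takes values in $[0,M]$. Choose $2^B\in[2Y,4Y)$ and $M_j=\lfloor2\Delta_j\rfloor+1$, and set

$$g(\alpha)=\sum_{0\le m<Y}\mathsf F_{2^B}(P_\alpha(m)),\qquad d\omega=\prod_{j<k}\mathsf F_{M_j}(\alpha_j)\,d\alpha.$$

Orthogonality and the bound $g\le CY^2$ give

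$$\mathcal R\le C\int g^Hd\omega\le CY^{2(H-v)}\int g^vd\omega.$$

Since $\sum_{z\in G_B}\mathsf F_{2^B}(y+z)=2^B$, Theorem 4.1 gives

$$\int g^{T_l}d\omega\le C_\varepsilon Y^{T_l+\varepsilon}\prod_{j<l}M_j\qquad(l=k-1,k).$$

For $l=k-1$ we fix $\alpha_{k-1}$ and absorb it into the functions $\phi_m$; the case $l=0$ is trivial. Interpolating between these two bounds by Hölder's inequality completes the proof. □

## 5 Separated clusters

Return to the parameters (1). Fix $0<\tau\le k$, $n=N^{2\tau}$ and a small $\eta>0$. Write $X\lessapprox X'$ if $X\le C_\eta N^{C\eta}X'$, where $C$ depends only on $H$. Let $\Lambda\in[N^\eta,2N^\eta]$ be a power of two.

Let $J\subset[-2N,2N]$ be an interval of $Y=N^{1-s}$ integers, with $0\le s\le1$. Let $\mathcal N(J)$ count the pairs $(u,m)\in\mathbb Z^H\times J^H$ such that

$$|m_i-m_{i'}|\ge Y/\Lambda\ \ (i\ne i'),\qquad |u_i|\le N^{1+\eta},\qquad |\mu_j|\le N^{\eta-\tau}\ \ (j<H), \tag{12}$$

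where $\mu_j=N^{-j-1}\sum_iu_im_i^j$. Set

$$z(J)=(Y/N)^v\,\frac{\mathcal N(J)}{(NY)^H}.$$

**Lemma 5.1 (reduction to one cluster).** *We have $Z_{H,N}(n)\lessapprox N^{-v-\min(1,\tau)}+\max_Jz(J)$.*

*Proof.* The prior probability of $u_i=u$ is at most $CN^{-1}e^{-u^2/2N^2}$. The mass function of $m_i$ is at most $C\sum_{J_0}p_{J_0}\mathbf 1_{J_0}$, for the following $O(\log N)$ intervals $J_0\subset[-2N,2N]$, whose lengths $X\le N$ are powers of two.

- In the shifted model, cover $[-N,N]$ by $O(1)$ intervals and take $p_{J_0}=1/N$.
- In the even model, use $\{0\}$ and the dyadic intervals $[X,2X)$, with $p_{J_0}=(NX)^{-1/2}$.

In both cases $(p_{J_0}X)^H\le(X/N)^v$. Since $v\le H-1$, it follows that

$$p_{J_0}^H\,(X/Y)\le(Y/N)^vY^{-H}\qquad(1\le Y\le X). \tag{13}$$

By Lemma 3.1, $K\ge c|\mu|^2$ with $\mu=(\mu_j)_{j<H}$. Let $\zeta\sim\mathcal N(0,2cnI_H)$, so that $\mathbb Ee^{i\zeta\cdot\mu}=e^{-cn|\mu|^2}$, and define

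$$S_J(\zeta)=\sum_{m\in J}\sum_{u\in\mathbb Z}e^{-u^2/2N^2}\exp\Big(\frac{iu}N\sum_{j<H}\zeta_j(m/N)^j\Big).$$

Each inner sum is nonnegative by Poisson summation. Moreover,

$$\mathbb E\prod_{i=1}^HS_{J_i}=\sum_{m\in J_1\times\dots\times J_H}\ \sum_{u\in\mathbb Z^H}e^{-|u|^2/2N^2-cn|\mu|^2}. \tag{14}$$

Consequently $Z_{H,N}(n)\lessapprox\max_{J_0}N^{-H}p_{J_0}^H\,\mathbb ES_{J_0}^H$.

Cut an interval $J$ into $\Lambda$ equal children $J'$. If $S_J>4H\max S_{J'}$, then at least $2H$ children have $S_{J'}\ge S_J/(2\Lambda)$, and $H$ of these are pairwise nonadjacent. Hence

$$S_J^H\le(4H)^H\sum_{J'}S_{J'}^H+(2\Lambda)^H\sum_{J_1,\dots,J_H}\prod_iS_{J_i},$$

the last sum running over distinct, pairwise nonadjacent children. By (14), that sum has expectation at most $\mathcal N(J)+O(e^{-N^\eta})$.

Iterate from $J_0$ until the intervals are shorter than $\Lambda$, which takes at most $1/\eta$ steps. On the final intervals use $S_J^H\le\Lambda^H\sum_{m\in J}S_{\{m\}}^H$. Keeping only $\mu_0$ in (14) gives $\mathbb ES_{\{m\}}^H\le CN^{H-\min(1,\tau)}$. There are $X/Y$ intervals of each length $Y$, so (13) yields the claim. □

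**Lemma 5.2 (covering the readouts).** *If $s\ge\tau/H$, then $z(J)\lessapprox N^{-\Psi(\tau)}$. If $s\le\tau/H$, then $z(J)\lessapprox N^{-\Gamma(s)}$, where*

$$\Gamma(s)=vs+\sum_{j<H}\min(1,\tau-js).$$

*Proof.* Fix a separated $m\in J^H$. Put $m_0=\min J$ and $x_i=(m_i-m_0)/Y$. The $x_i$ are $1/\Lambda$-separated in $[0,1]$. By Lagrange interpolation, the matrix $V=(x_i^j)_{j<H,\,i\le H}$ has $\|V^{-1}\|\le C\Lambda^{H-1}$.

If $u$ satisfies (12), taking moments about $m_0/N$ gives

$$\Big|\sum_iu_i(m_i-m_0)^j\Big|\le CN^{j+1-\tau+\eta}. \tag{15}$$

Together with $|u_i|\le N^{1+\eta}$, this shows that

$$|(Vu)_j|\le CN^\eta\beta_j,\qquad \beta_j=N^{1-(\tau-js)_+}.$$

Cover this box by cubes and pull back by $V$. For any $R\ge1$, the admissible $u$ are then covered by

$$\lessapprox\prod_{j<H}\max(1,\beta_j/R) \tag{16}$$

cubes of side $R$. Taking $R=1$ and summing over the at most $Y^H$ choices of $m$ proves the second claim.

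For the first claim take $R=Y$. Since $Hs\ge\tau$, we have

$$\sum_{j<H}\min\big(s,(\tau-js)_+\big)=\tau,$$

so the product in (16) equals $(N/Y)^HN^{-\tau}$.

In each occupied cube, subtract one admissible vector from all the admissible vectors. The differences lie in $[-Y,Y]^H$ and satisfy (15) with $C$ doubled. Sum over $m$ and apply Corollary 4.3 with $\Delta_j=2CN^{j+1-\tau+\eta}$. The result is

$$z(J)\lessapprox(Y/N)^vN^{-\tau}Y^{-2H}\mathcal R\lessapprox N^{-v-\tau+\vartheta(k-\tau)+\sum_{j=1}^{k-1}(j-\tau)_+}.$$

Substituting $v=\sum_{j=1}^{k-1}j+\vartheta k$ shows that the exponent is $-\Psi(\tau)$. □

## 6 Proof of the main theorem

### 6.1 Upper bounds

The $m_i$ all coincide with prior probability at least $cN^{-v}$. Independently, $\sum_iu_i=0$ with probability at least $c/N$. These two events force $f\equiv0$, so for all $n$,

$$Z_{H,N}(n)\ge\mathbb P(f\equiv0)\ge cN^{-v-1}. \tag{17}$$

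**Lemma 6.1.** *For $0<\tau\le k$, $F_{H,N}(N^{2\tau})\le\Psi(\tau)\log N+O(1)$.*

*Proof.* We use the pigeonhole argument of Siegel's lemma. Let $s=\tau/k$ and $Y=N^{1-s}$. With prior probability at least $cN^{-vs}$, all $m_i$ lie within $Y$ of $m_1$. Fix such an $m$.

As $u$ ranges over $\{0,\dots,N\}^H$, the sum $\sum_iu_i(m_i-m_1)^j$ is an integer of size $O(NY^j)$. Divide its range into cells of length $N^{j+1-\tau}$. The number of occupied cells is $O(N^{\min(\tau,j+1)-js})$ for $j<k$, and $O(1)$ for $k\le j<H$.

Take differences within the most populated product cell. Each difference has prior mass at least $cN^{-H}$, and has $nK=O(1)$ by Lemma 3.1. Thus $Z_{H,N}(N^{2\tau})\ge cN^{-E}$, where

$$E=vs+\sum_{j<k}\big(\min(\tau,j+1)-js\big)=\Psi(\tau).\qquad\square$$

### 6.2 Lower bound

*Proof of Theorem 1.1.* First let $0<\tau\le k$, so that $\Phi(\tau)=\min(\Psi(\tau),v+1)$. We have $v+\min(1,\tau)\ge\Phi(\tau)$. For $\tau\le1$ this follows from $\Psi(\tau)=2\lambda\tau\le(v+1)\tau$. Lemma A.1 shows that $\Gamma(s)\ge\Phi(\tau)$ for $0\le s\le\tau/H$.

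Lemmas 5.1 and 5.2 now give $Z_{H,N}(N^{2\tau})\lessapprox N^{-\Phi(\tau)}$. As $\eta$ is arbitrary, this matches (17) and Lemma 6.1.

The free energy is nonnegative, nondecreasing in $\tau$, and bounded above by (17). The function $\Phi$ is continuous, vanishes at $0$, and equals $v+1$ for $\tau\ge k$. Hence the convergence extends to all $\tau\ge0$ and is uniform. □

**Remark 6.2 (the unrounded model).** Take $n=N$. Outside an event of superpolynomially small probability we have $|a|\le\log N$, and rounding changes $\sqrt{nK}$ by $o(1)$. The unrounded partition function therefore satisfies $cZ_H(2N)\le Z_{H,N}(N)\le CZ_H(N/2)$, up to negligible errors. The case $\tau=1/2$ of the theorem gives $-\log Z_H(n)=(\lambda+o(1))\log n$, so $\lambda$ is the RLCT.

### 6.3 The posterior

*Proof of Corollary 1.2.* The moment $\mu_j$ is a multiple of $N^{-j-1}$. If it is nonzero and $j<H$, then $nK\ge cN^{2(\tau-j-1)}$. For $j<\tau-1$, (17) shows that this event has posterior probability tending to zero.

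The prior probability of $f\equiv0$ lies between $cN^{-v-1}$ and $Z_{H,N}(N^{2k})=N^{-v-1+o(1)}$. Dividing by $Z_{H,N}(n)$ gives the second claim. □

## 7 Discussion

**Precision.** For $\tau\le\tau_c$, the leading term in Theorem 1.1 differs from $\lambda\log n$ by a fraction at most $\tau/(4\lambda)$. So a wide network keeps nearly all of its singular free energy once the number of bits per parameter is a large multiple of $(\log n)/\sqrt H$. Making each rounding error individually invisible would take $\frac12\log_2n$ bits.

**The volume comparison.** The informal rule in [8] locates the critical precision by equating the volume of a grid cell with that of a loss sublevel set. In the shifted model it reads $N^{-2H}=n^{-\lambda}$, which gives $\tau\sim\sqrt{2H}$. This agrees asymptotically with $\tau_c$, because two corrections cancel. The exact zeros have total mass $N^{-H+o(1)}$ rather than $N^{-2H}$, and by the threshold the staircase has reduced the free energy to about half of $\lambda\log n$.

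**Scope.** Like [9], we study the population free energy. Unlike those of [9], our error terms are not uniform in $H$. The staircase describes the slope of the limiting free energy, and we make no pointwise claim about $\partial F_{H,N}/\partial\log n$. The exact exponent in Proposition 1.3 remains open. It involves the sums $\sum_iu_im_i^{2j}$, which lack the translation invariance used here.

## A An elementary inequality

**Lemma A.1.** *For $0<\tau\le k$ and $0\le s\le\tau/H$, we have $\Gamma(s)\ge\min(\Psi(\tau),v+1)$.*

*Proof.* Note that $k\le H-1$. If $\tau\le1$, discarding nonnegative terms gives

$$\Gamma(s)\ge vs+\sum_{j<k}(\tau-js)+\vartheta(\tau-ks)=\Psi(\tau).$$

Let $\tau\ge1$. The function $\Gamma$ is concave and $\Gamma(0)=H\ge v+1$. It therefore suffices to bound

$$\Gamma_*=\Gamma(\tau/H)=\frac{v\tau}H+\sum_{i=1}^H\min(1,i\tau/H).$$

In the even model, $\Gamma_*\ge\frac12+\frac{H+1}2=v+1$. In the shifted model, comparison with an integral gives

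$$\Gamma_*=\tau+\sum_{i=2}^H\min(1,i\tau/H)\ge H+\tau-\frac H{2\tau}-\frac\tau{2H}. \tag{18}$$

*The case $H\ge9$.* If $\tau\ge0.73\sqrt H$, then (18) is at least $H=v+1$.

Otherwise, (1) gives $(2\lambda-\frac12)^2\le2v+\frac14$, whence $2\lambda\le\frac12+\sqrt{2H}-\frac1{2H}$. Also $\Psi(\tau)\le2\lambda\tau-\tau(\tau-1)/2$. Combining these with (18),

$$\Gamma_*-\Psi(\tau)\ge\tfrac12\big[(\sqrt{2H}-\tau)^2-H/\tau\big].$$

This is nonnegative if $\tau/\sqrt H+\tau^{-1/2}\le\sqrt2$. The left side is convex in $\tau$. It is at most $4/3$ at $\tau=1$, and at most $0.73+2.19^{-1/2}<1.41$ at $\tau=0.73\sqrt H$.

*The case $H\le8$.* Both $\Gamma_*$ and $\Psi(\tau)$ have the form $\tau+\sum_{i=1}^{H-1}\min(1,\tau y_i)$. For $\Gamma_*$ we have $y_i=(H+1-i)/H$. For $\Psi$, the $y_i$ are the initial terms of

$$1,\ \tfrac12,\ \tfrac12,\ \tfrac13,\ \tfrac13,\ \tfrac13,\ \tfrac14.$$

The first sequence dominates the second, except in the last term when $H=7$. In that case, for $\tau\le7/3$, the last two terms total $5\tau/7\ge2\tau/3$. For $\tau\ge7/3$, monotonicity gives $\Gamma_*\ge\Psi(7/3)>7$. □

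## B Rounding the frequency in the even model

*Proof of Proposition 1.3.* Now $\mu_j=N^{-2j-1}\sum_iu_im_i^{2j}$, where $m_i=N|w_i|$. Lemma 3.1 still applies.

*Upper bound.* The event $u=0$ gives $\widetilde F\le H\log N+O(1)$. For $\tau\le\sqrt H$, put $p=\lceil\sqrt H\rceil$ and restrict to $|w_i|\le N^{-\tau/2p}$. For bounded readouts, the moments with $j\ge p$ are then $O(N^{-\tau})$. Pigeonholing the first $p$ moments, as in Lemma 6.1, gives

$$\widetilde F\le\Big(\frac{H\tau}{2p}+p\tau\Big)\log N+O(1)\le3\tau\sqrt H\log N+O(1).$$

*Lower bound.* Let $r$ be the largest integer with $T_r\le H$. Truncate $u$ and $\mu$ as in (12). Apply Corollary 4.3 with $k=r$, $\vartheta=1$ and $Y=N^{1+\eta}$. For even $j$ take $\Delta_j=N^{j+1-\tau+\eta}$, and for odd $j$ take the vacuous bound $\Delta_j=HN^{j+1+\eta}$. Each pair $(u,m)$ has prior mass $O(N^{-2H})$, so

$$\liminf_{N\to\infty}\frac{\widetilde F}{\log N}\ge\sum_{i\le r,\ i\text{ odd}}\min(\tau,i)\ge\min\Big(q^2,\frac{q\tau}2\Big),\qquad q=\lceil r/2\rceil.$$

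Since $H<T_{2q+1}\le6q^2$, the right side is at least $\frac16\min(H,\tau\sqrt H)$. □
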